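# An oracle inequality for local single-index structure in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function bounded by one is observed in $d$-dimensional Gaussian white noise of level $\varepsilon$, $d\ge2$. No structure is assumed. At every point an oracle chooses a flat $(d-1)$-dimensional disc on which the function is uniformly close to a constant, and a ball on which it is uniformly close to a polynomial of degree $k$. It pays these two errors and the stochastic error of a single-index kernel estimator with the corresponding bandwidths. Its choices may vary arbitrarily from point to point. For each $k$ and each $1<r\le\infty$ we construct an estimator whose $L_r$ risk on an interior cube is within a power of $\ln(1/\varepsilon)$ of the $L_r$ norm of the oracle risk on a slightly larger cube. The analogous inequality at a point is false. As an application, the univariate rates for Hölder smoothness and for Nikol'skii links survive, up to logarithms, when the parallel level sets of the single-index model are replaced by flat level sets of varying direction. (For Nikol'skii links the index function is assumed smooth.) The procedure is not computationally efficient.

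**Keywords.** Adaptive estimation, oracle inequality, single-index model, structural adaptation, inhomogeneous smoothness.

## 1. Introduction

***Model and set-up.*** Let $d\ge2$, $\mathcal D=[-1,1]^d$, $\mathcal D_1=[-3/4,3/4]^d$ and $\mathcal D_0=[-1/2,1/2]^d$. The data are
$$Y_\varepsilon(dt)=F(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D,$$
where $W$ is a Brownian sheet. We assume only that $F$ belongs to the set $\mathbb F$ of Borel functions from $\mathcal D$ to $[-1,1]$. The risk of an estimator is
$$\mathcal R_r(\widehat F,F)=\mathbb E_F\|\widehat F-F\|_{r,\mathcal D_0},$$
with the essential supremum for $r=\infty$. Throughout, $\lambda=\ln(1/\varepsilon)$.

***Objectives.*** Lepski and Serdyukova [13, 14] study $F(x)=f(\theta^\top x)$ for $d=2$. Their rule selects a direction and a bandwidth separately at each point. They prove a local oracle inequality and integrate it to obtain a global one. Although the rule is local, its guarantee requires a single index that is valid exactly and everywhere.

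It is natural to ask whether this assumption can be removed. An arbitrary function resembles a single-index function near each point, to a degree and in a direction that depend on the point. Can one estimator exploit all of this local structure?

At a fixed point it cannot, and the loss is a power of $\varepsilon$ (Proposition 2). Our main result is that under the $L_r$ losses, $1<r\le\infty$, it can:
$$\mathcal R_r(\widehat F,F)\le\lambda^{c}\,\|A_F\|_{r,\mathcal D_1}\qquad\text{for all }F\in\mathbb F.\tag{1.1}$$
Here $A_F(x)$ is the oracle risk defined in (2.1). The inequality holds in every dimension and for smoothing of every order.

Since no pointwise inequality of this form is available, the proof has to use the structure at neighbouring points. The key fact is that two discs of codimension one carrying different values of $F$ cannot cross. Wherever $F$ is rough, its discs therefore line up, although the oracle chose them independently.

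***Related work.*** Pointwise bandwidth selection goes back to Lepski [10]. It was developed for inhomogeneous smoothness in [12] and for anisotropy along known axes in [9, 11]. Defining an ideal window by uniform polynomial approximation follows Goldenshluger and Nemirovski [6].

Goldenshluger and Lepski [4] select among rotated kernels. Their bound involves an integrated bias, which requires the kernel chosen at $x$ to be accurate at other points too. In [5] they select one structure for the whole domain. Juditsky, Lepski and Tsybakov [7] show that compositions of a link of smoothness at most one with an index of smoothness in $(1,2]$ generate a local single-index model. They obtain the sup-norm rate when the smoothness is known. Indices given by projection onto a curve or a manifold are studied in [8, 17]. In these models the variation of the direction is governed by a smooth global object. No such object appears in (1.1).

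Our estimator minimizes a complexity functional under multiscale constraints on the residuals, an idea due to Nemirovski [15]. The proof uses two further classical devices: the observation that disjoint long segments have Lipschitz directions, and a good-$\lambda$ argument in the style of Burkholder and Gundy.

***Organization of the paper.*** Section 2 presents the oracle, the estimator and the main inequality. Section 3 derives adaptive rates. The proofs are in Section 4, and those of the lemmas are in the Appendix.

## 2. Oracle approach

### 2.1. Oracle risk

Fix an integer $k\ge0$. For a unit vector $\theta$ let $\pi_\theta$ be the projection onto $\theta^\perp$, and put
$$P(x,\theta,\ell,h)=\{y:\ |\pi_\theta(y-x)|<\ell,\ |\theta^\top(y-x)|<h\}.$$
For $x\in\mathcal D_1$ define a structural error and an approximation error:
$$\omega_F(x,\theta,\ell)=\lim_{\eta\downarrow0}\ \sup_{y\in P(x,\theta,\ell,\eta)}|F(y)-F(x)|,\qquad
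\Delta_F(x,h)=\inf_{\deg p\le k}\ \sup_{|y-x|<h}|F(y)-p(y)|.$$
Here $p$ is a polynomial in $d$ variables. For continuous $F$, $\omega_F$ is the largest deviation from $F(x)$ on the disc of radius $\ell$ orthogonal to $\theta$. The *oracle risk* is
$$A_F(x)=\inf_{\theta\in\mathbb S^{d-1},\ \ell,h\in(0,1/8]}\Big\{\omega_F(x,\theta,\ell)+\Delta_F(x,h)+\frac{\varepsilon}{\sqrt{h\,(h\vee\ell)^{d-1}}}\Big\}.\tag{2.1}$$

The function $A_F$ is bounded and satisfies $A_F\ge\varepsilon$. It is also Borel. Indeed, $(\theta,\ell,\eta,h,p)$ can be restricted to a countable set, and the supremum of a fixed function over the translate by $x$ of an open set is lower semicontinuous in $x$.

To interpret (2.1), let $\mathcal K$ be a bounded kernel on $[-1,1]$ that reproduces polynomials of degree $k$. For $h\le\ell\le 1/8$ and $P=P(x,\theta,\ell,h)$ put
$$\widehat F_{\theta,\ell,h}(x)=\frac2{|P|}\int_P\mathcal K\Big(\frac{\theta^\top(t-x)}h\Big)Y_\varepsilon(dt),$$
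$$B_F(x,\theta,\ell,h)=\inf_{\deg p\le k}\ \sup_{y\in P}|F(y)-p(\theta^\top y)|+\frac{\varepsilon}{\sqrt{h\ell^{d-1}}},$$
where $p$ is now univariate.

**Proposition 1.** *For $F\in\mathbb F$ and $x\in\mathcal D_1$,*
$$\mathbb E_F|\widehat F_{\theta,\ell,h}(x)-F(x)|\le C(d,\mathcal K)\,B_F(x,\theta,\ell,h),\qquad A_F(x)\le3\inf_{\theta,\,h\le\ell}B_F(x,\theta,\ell,h).$$

Thus $A_F(x)$ is at most a constant times the best of these bias–variance bounds over all local single-index smoothers. Letting $\ell\downarrow0$ shows that $A_F(x)\le3\Delta_F(x,h)+\varepsilon h^{-d/2}$ as well. So the oracle also competes with isotropic local polynomial smoothing.

### 2.2. Selection rule

Fix $1<r\le\infty$. Let $\mathcal T$ be the finite set of nondegenerate parallelepipeds in $\mathcal D$ with vertices in $\varepsilon^4\mathbb Z^d$. Put
$$\mathrm{TH}=\varepsilon\sqrt{2\ln(\#\mathcal T/\varepsilon)},$$
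which is of order $\varepsilon\sqrt\lambda$.

The set $\{(G,\|A_G\|_{r,\mathcal D_1}):G\in\mathbb F\}$ is a subset of the separable space $L_1(\mathcal D)\times\mathbb R$. Fix $G_1,G_2,\ldots\in\mathbb F$ whose images are dense in it. Call $G_i$ *accepted* if
$$\Big|\int_\Pi Y_\varepsilon(dt)-\int_\Pi G_i(t)\,dt\Big|\le2\,\mathrm{TH}\,|\Pi|^{1/2}\qquad\text{for all }\Pi\in\mathcal T.$$
The estimator $\widehat F$ is the first accepted $G_i$ for which $\|A_{G_i}\|_{r,\mathcal D_1}$ is at most twice its infimum over the accepted functions. If no function is accepted, $\widehat F=0$. This rule is measurable and depends only on $d,k,r,\varepsilon$.

### 2.3. Oracle inequality

Put $n=k(k+1)/2$ and $c=8r'(d+1)(n+3)$, where $1/r+1/r'=1$.

**Theorem 1.** *Let $d\ge2$, $k\ge0$ and $1<r\le\infty$. There is $\varepsilon_0(d,k,r)>0$ such that for all $\varepsilon\le\varepsilon_0$ and all $F\in\mathbb F$,*
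$$\mathcal R_r(\widehat F,F)\le\lambda^{c}\,\|A_F\|_{r,\mathcal D_1}.$$

The theorem follows from a deterministic inequality.

**Theorem 2.** *Let $d,k,r$ be as above and $C_0>0$. Suppose that $F,G\in\mathbb F$ satisfy*
$$\Big|\int_\Pi(F-G)\Big|\le C_0\,\varepsilon\sqrt{\lambda|\Pi|}\tag{2.2}$$
*for every parallelepiped $\Pi\subset\mathcal D_1$ with $|\Pi|\ge\varepsilon^2$. Then, for $\varepsilon\le\varepsilon_0$,*
$$\|F-G\|_{r,\mathcal D_0}\le C\lambda^{c-1}\big(\|A_F\|_{r,\mathcal D_1}+\|A_G\|_{r,\mathcal D_1}\big).$$
*Here $C$ and $\varepsilon_0$ depend only on $d,k,r,C_0$.*

Theorem 1 has no counterpart at a point.

**Proposition 2.** *For $\varepsilon\le1/8$ there are $F_0,F_1\in\mathbb F$ with $A_{F_i}(0)\le C_d\sqrt\varepsilon$ such that every estimator $\widetilde F$ satisfies $\max_i\mathbb E_{F_i}|\widetilde F(0)-F_i(0)|\ge c_d>0$.*

The exponent $c$ has not been optimized, and on exactly single-index functions the bounds of [13] carry a smaller logarithmic factor. Some such factor is necessary for $r=\infty$. Indeed, for $\beta$-Hölder functions of $x_1$ with $\beta\le k+1$ we have $\|A_F\|_\infty=O(\varepsilon^{2\beta/(2\beta+1)})$, while the minimax sup-norm risk is larger by a power of $\lambda$. The case $r=1$ is not covered.

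## 3. Adaptation

The estimator uses none of the parameters of the classes below, apart from the requirement that $k$ be large enough.

### 3.1. Adaptation under the sup-norm loss

**Definition 1.** Let $0<\beta\le\alpha\le\infty$, $\beta<\infty$ and $L>0$. The class $\mathbb F_d(\beta,\alpha,L)$ consists of those $F\in\mathbb F$ in the isotropic Hölder ball of smoothness $\beta$ and radius $L$ that have the following property. For every $x\in\mathcal D_1$ there is a unit vector $\theta(x)$ such that
$$|F(x+u)-F(x)|\le L|u|^\alpha\qquad\text{for }u\perp\theta(x),\ |u|\le1/8.$$
For $\alpha=\infty$ the right side is zero. Nothing is assumed about the map $x\mapsto\theta(x)$.

**Theorem 3.** *Let $\beta\le k+1$, $r=\infty$ and $1/\bar\beta=1/\beta+(d-1)/\alpha$. For small $\varepsilon$,*
$$\sup_{F\in\mathbb F_d(\beta,\alpha,L)}\mathcal R_\infty(\widehat F,F)\le C\lambda^c\,\varepsilon^{2\bar\beta/(2\bar\beta+1)},$$
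*where $C$ does not depend on $\varepsilon$.*

For $\alpha=\infty$ this is the univariate rate, for every $\beta$ and $d$. The power of $\varepsilon$ is then optimal, since the class contains a Hölder ball of functions of $x_1$. It is also optimal for $\alpha\le1$, since the class then contains an anisotropic Hölder ball with exponents $(\beta,\alpha,\dots,\alpha)$; see [1].

### 3.2. Adaptation under the $L_r$ losses

**Definition 2.** Let $1\le p<\infty$, $\beta>1/p$, $m=\lceil\beta\rceil$ and $L,M>0$. The class $\mathbb F_{d,p}(\beta,L,M)$ consists of the functions $F=f\circ g$ with the following properties.

1. The link $f:\mathbb R\to[-1,1]$ is continuous. Its difference of order $m$ and step $t$ has $L_p$ norm at most $Lt^\beta$ for all $t>0$.
2. The index $g:\mathcal D\to\mathbb R$ has derivatives of orders $1,\dots,m+1$ bounded by $M$. The image under $g$ of Lebesgue measure on $\mathcal D_1$ has a density bounded by $M$.
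3. Every $x\in\mathcal D_1$ is the centre of a flat $(d-1)$-dimensional disc of radius $1/8$ on which $g$ is constant.

Examples of indices are $g(x)=\theta^\top x$ and the polar angle about a distant axis of codimension two.

**Theorem 4.** *Let $k\ge m(m-1)$ and $1<r<\infty$. For small $\varepsilon$,*
$$\sup_{F\in\mathbb F_{d,p}(\beta,L,M)}\mathcal R_r(\widehat F,F)\le C\lambda^{c+1}\times\begin{cases}\varepsilon^{\frac{2\beta}{2\beta+1}},&r\le(2\beta+1)p,\\[1mm]\varepsilon^{\frac{\beta-1/p+1/r}{\beta-1/p+1/2}},&r>(2\beta+1)p,\end{cases}$$
*where $C$ does not depend on $\varepsilon$.*

These are the powers of $\varepsilon$ obtained in [13] for a linear index in the plane. When $M$ is large enough to allow $g(x)=x_1$, they are optimal by the univariate lower bounds [3].

## 4. Proofs

### 4.1. Proof of Theorem 2

***Constants.*** Put $H=F-G$. Let $\mu\ge1$ be the smallest integer with $2^{\mu(r-1)}\ge\lambda^6$, and let $\mu=1$ if $r=\infty$. Set
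$$T=2^\mu,\qquad K=T\lambda^3\le2\lambda^{6r'},\qquad\Lambda=K^{n+3}.$$
Fix a level $\tau\in(\varepsilon/2,2]$ and put
$$U=T\tau,\qquad\gamma=U/K=\tau/\lambda^3,\qquad\delta=\gamma\Lambda^{-d-1},\qquad R=(\varepsilon/\delta)^{2/d}.$$

Until step $5^0$, the constants $C$ and $O(\cdot)$ depend only on $d,k,C_0$. In particular they do not depend on $T$. We write $a\approx b$ for $|a-b|=O(\gamma)$, and we take $\varepsilon$ small, so that $K$ is large.

We use the Remez inequality of Brudnyi and Ganzburg [2]. If $Q\subset\mathbb R^{j}$ is a cube, $E\subset Q$ has positive measure and $\deg p\le n$, then
$$\sup_Q|p|\le(4j|Q|/|E|)^n\sup_E|p|.\tag{4.1}$$

#### 4.1.1. Auxiliary results

All definitions and lemmas below also apply with $F$ and $G$ interchanged.

***Good points and sheets.*** Call $y$ *good* if it lies in
$$\mathcal G=\{y\in\mathcal D_1:\ A_F(y)\vee A_G(y)<\delta\}.$$
For good $y$, fix in a Borel way a triple $(\theta_F(y),\ell_F(y),h_F(y))$ for which the sum in (2.1) is less than $\delta$. The *$F$-sheet* of $y$ is the open disc with centre $y$, normal $\theta_F(y)$ and radius $\ell_F(y)$. Then:

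- $|F-F(y)|<\delta$ on the sheet. Hence $|F(y)-F(y')|<2\delta$ whenever the sheets of $y$ and $y'$ meet.
- $F$ is within $\delta$ of a polynomial of degree at most $k$ on the ball of radius $h_F(y)$ about $y$.
- $h_F(h_F\vee\ell_F)^{d-1}>R^d$. In particular $h_F(y)>\varepsilon^2$, and $R<1/8$ if $\mathcal G\ne\emptyset$.

Put $t_0=R/\Lambda$. For $t\le t_0$ define $s(t)\ge t_0$ by $s(t)^{d-1}t=t_0^d$. At scale $t$, a good point $y$ is *$F$-thick* if $h_F(y)\ge\Lambda t$, and *$F$-thin* otherwise. By the third property,
$$y\text{ is }F\text{-thin}\quad\Longrightarrow\quad\ell_F(y)>\Lambda s(t).\tag{4.2}$$

***Boxes.*** A *box* of radius $\rho\le s(t)$ and height $t\le t_0$ is a set
$$B=\{y_0+\rho\,Oz+tq\,e:\ z\in[-1,1]^{d-1},\ q\in[-1,1]\}.$$
Here $O$ is a linear isometry from $\mathbb R^{d-1}$ onto some $\theta^\perp$, and $e$ is a unit vector with $|e^\top\theta|\ge1/2$.

Within a box, all measures, distances and normals refer to the coordinates $(z,q)$, and thickness refers to the scale $t$. The $q$-direction is called vertical, and $\{z=0\}$ is the *axis*. A subset of the box, or of its axis, is *negligible* if its measure, respectively its length, is $O(1/K)$.

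By (4.2), the sheet of a thin point contains a concentric disc of radius $\Lambda/2$ in these coordinates. We shall use the following elementary fact.

> (X) Two disjoint $(d-1)$-dimensional discs of radius $\Lambda/4$, centred in $[-2,2]^d$, have unit normals that agree up to sign within $O(1/\Lambda)$.

Indeed, if the normals make an angle $\vartheta$, the two hyperplanes meet within distance $O(1/\sin\vartheta)$ of both centres.

Say that $G$ is *smooth* in $B$ if the following holds on every vertical segment $\{z\}\times[-1,1]$ at least half of which is good: at the good points of the segment, $G$ is within $\gamma$ of a polynomial in $q$ of degree at most $k$. The polynomial may depend on $z$ in any way.

**Lemma 1.** *(i) If the values of $G$ at the $G$-thin points of $B$ differ by at most $4\delta$, then $G$ is smooth in $B$. Otherwise the normals of all their sheets are, up to sign, within $O(1/\Lambda)$ of one unit vector $\nu=(\nu',\nu_d)$.*

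*(ii) Suppose $G$ is not smooth in $B$. If $|\nu_d|\ge1/K$, then the $G$-thick points of $B$ have measure at most $1/K$. If $\rho\le t$, there are none.*

A *foliation* is a family of *leaves* $\{q=v+\sigma(v)^\top z\}$, $v\in\mathbb R$, such that $\sup|\sigma|$ and the Lipschitz constant of $\sigma$ are both $O(1/K)$. The map $(z,v)\mapsto(z,v+\sigma(v)^\top z)$ then moves points of the box by $O(1/K)$ and has Jacobian $1+O(1/K)$.

Say that $F$ is *layered on* a Borel set $S\subset B$ if, for some foliation, the values of $F$ on the part of $S$ in any one leaf differ by at most $4\delta$. It is *layered in $B$* if this holds with $B\setminus S$ negligible. It is *fully layered* if, in addition, $S$ contains all but a negligible part of the axis.

**Lemma 2.** *If the sheets of the $F$-thin points of $B$ have normals within $O(1/K)$ of the vertical, then $F$ is layered on the set of these points. The same holds after any rotation of the coordinates $(z,q)$.*

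Put
$$w=\mathbf 1_{\mathcal G^c}+U^{-1}|H|\,\mathbf 1\{|H|>U\}.$$
A box or a segment is *regular* if the mean of $w$ over it is at most $1/K$. In a regular box or segment, the points that are not good and the points where $|H|>U$ form negligible sets.

Say that $G$ is *threaded* in $B$ if there is a Borel map $a:[-1,1]^{d-1}\to\mathbb R^{d-1}$ with $|a|=O(1/K)$ and the following two properties.

1. The map $(z,q)\mapsto(z+qa(z),q)$ changes Lebesgue measure on $B$ by $O(1/K)$ in total variation.
2. Outside a negligible set of pairs $(z,q)$ we have $G(z+qa(z),q)\approx g_z(q)$. Here $g_z$ is a polynomial of degree at most $k$, and it is constant whenever $a(z)\ne0$.

The segments $q\mapsto(z+qa(z),q)$ are the *threads*.

**Lemma 3.** *Let $B$ be regular. If $G$ is smooth in $B$, or if it is not smooth and $|\nu_d|<1/K$, then $G$ is threaded in $B$.*

***Averages.*** Fix radial Lipschitz kernels $\chi$ on $\mathbb R^{d-1}$ and $\varphi_0$ on $\mathbb R$. Both are supported in the unit ball and reproduce polynomials of degree $n$. Then $\psi(q)=2\varphi_0(2q)-\varphi_0(q)$ annihilates polynomials of degree $n$. Note that $n\ge k$.

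A function $X$ on a box, or on its axis, is *tame* if $|X|\le CU$ outside a negligible set. Let $[X]$ denote its truncation at a sufficiently large constant multiple of $U$. For $\varphi\in\{\varphi_0,\psi\}$ put
$$I_\varphi(X)=\int\varphi(q)[X](0,q)\,dq,\qquad J_\varphi(X)=\iint\chi(z)\varphi(q)[X](z,q)\,dz\,dq.$$
Up to $O(\gamma)$, these functionals are additive on tame functions and do not depend on the truncation level. On a regular box or axis, $H$ is tame, and omitting the truncation changes $J_\varphi(H)$ or $I_\varphi(H)$ by $O(\gamma)$.

A ratio $\Psi=N(z,q)/V(z)$ is *admissible* if $N$ and $V$ are polynomials of degree at most $n$ and $V=1+O(1/K)$ on $[-2,2]^{d-1}$. No bound on the size of $\Psi$ is imposed. This matters because $F$ and $G$ may each vary by much more than $U$ within a box.

**Lemma 4.** *Let $F$ be fully layered in $B$, let $\Psi$ be admissible, and let $F-\Psi$ be tame in $B$. Then $F-\Psi$ is tame on the axis, and $I_\varphi(F-\Psi)\approx J_\varphi(F-\Psi)$.*

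**Lemma 5.** *Let $B$ be regular, with $F$ layered and $G$ threaded in $B$. Then there is an admissible $\Psi$, of degree at most $k$ in $q$, such that $G-\Psi$ is tame in $B$ and $J_\psi(G-\Psi)\approx0$.*

**Lemma 6.** *Let $B$ be regular, with $F$ and $G$ both layered in $B$, possibly by different foliations.*

*(i) The value of $J_\varphi(H)$ changes by $O(\gamma)$ when the radius of $B$ is halved.*

*(ii) If the axis is regular and both functions are fully layered, then $I_\varphi(H)\approx J_\varphi(H)$.*

#### 4.1.2. Proof of the theorem

Fix a finite set $\mathcal E$ of unit vectors such that, for any unit vectors $\theta,\theta'$, some $e\in\mathcal E$ has $|e^\top\theta|\ge1/2$ and $|e^\top\theta'|\ge1/2$. For a good point $x$, choose such an $e$ for $\theta_F(x)$ and $\theta_G(x)$.

Let $B_F(\rho,t)$ be the box centred at $x$ with this $e$ and with $\theta=\theta_F(x)$. Define $B_G(\rho,t)$ in the same way. Both have the axis $\{x+tqe:|q|\le1\}$. We use the scales
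$$t_j=2^{-j}t_0,\qquad0\le j\le j_\varepsilon=\lceil2\log_2(1/\varepsilon)\rceil.$$

Call $F$ *rough* at $(x,t)$ if no polynomial of degree at most $k$ is within $\gamma$ of $F$ at all good points of this axis. In that case:

- all good points of the axis, including $x$, are $F$-thin;
- two of them have values of $F$ that differ by more than $4\delta$;
- $s(t)<1/\Lambda$, by (4.2).

Call the good point $x$ *regular* if all of the following are regular:

(a) the axes at the scales $t_j$;

(b) the box $B_F(t_0/K,t_0)$;

(c) for each $t=t_j$ at which $F$ is rough, the box $B_F(s(t),t)$ and the boxes $B_F(2^{-i}s(t)/K^2,t)$, $i=0,1,\ldots$, up to the first one of radius at most $t$;

(d) the boxes as in (c), with $G$ in place of $F$.

All these sets have Euclidean diameter $O(1/\Lambda)$. We only consider points $x$ for which they lie in $\mathcal D_1$. Steps $1^0$–$3^0$ show that
$$|H(x)|\le C\lambda^2\gamma<\tau\qquad\text{at every regular point }x.\tag{4.3}$$

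**$1^0$. Decomposition, and use of (2.2).** Since $t_{j_\varepsilon}\le\varepsilon^2$, the function $H$ is within $2\delta$ of a polynomial of degree at most $k$ on the shortest axis. Telescoping gives
$$H(x)\approx\int\varphi_0(q)H(x+t_0qe)\,dq+\sum_{j<j_\varepsilon}\int\psi(q)H(x+t_jqe)\,dq.\tag{4.4}$$

Next we claim that
$$J_\varphi(H)\approx0\quad\text{in every regular box with }\rho\ge s(t)/K^2.\tag{4.5}$$
Cut the box into $\lceil K\rceil^d$ equal parallelepipeds and replace $\chi\varphi$ by a constant on each. The mean of $|H|$ is $O(U)$, so the error is $O(U/K)$. Up to a constant, each piece has Euclidean volume at least
$$K^{-3d}t_0^d\ge\Lambda^{-2d}R^d=(\varepsilon\Lambda/\gamma)^2.$$
Hence (2.2) applies, and the mean of $H$ on each piece is $O(\gamma\sqrt\lambda/\Lambda)=O(\gamma)$. This proves (4.5).

**$2^0$. The first term of (4.4).** Work in $B=B_F(t_0/K,t_0)$. If $B$ contains an $F$-thick point, then $F$ is within $\delta$ of a polynomial of degree at most $k$ on all of $B$.

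Otherwise all good points of $B$ are $F$-thin, and $F$ is fully layered. Indeed, in the first case of Lemma 1(i) the horizontal foliation works. In the second case all sheets are nearly parallel to the sheet of $x$, and Lemma 2 applies.

The same alternative holds for $G$, because the $G$-sheet of $x$ has slope at most $2/K$ in the coordinates of $B$.

In every case $I_{\varphi_0}(H)\approx J_{\varphi_0}(H)$:

- If both functions are close to polynomials, this follows from the reproducing property of $\chi$.
- If one is close to a polynomial and the other is fully layered, it follows from Lemma 4 with $\Psi$ equal to that polynomial.
- If both are fully layered, it follows from Lemma 6(ii).

By (4.5), the first term of (4.4) is $O(\gamma)$.

**$3^0$. The other terms of (4.4).** Fix $t=t_j$. We show that $I_\psi(H)=O(\lambda\gamma)$.

Suppose $F-p$ and $G-\tilde p$ are tame on the axis, where $p,\tilde p$ are polynomials of degree at most $k$. Then $p-\tilde p$ is tame, so it is $O(U)$ on $[-1,1]$ by (4.1). Since $\psi$ annihilates it,
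$$I_\psi(H)\approx I_\psi(F-p)-I_\psi(G-\tilde p).\tag{4.6}$$

Call $F$ *quiet* if there is such a $p$ with $F-p$ tame on the axis and $I_\psi(F-p)\approx0$. A function that is not rough is quiet. If both $F$ and $G$ are quiet, (4.6) gives the claim. By symmetry, it therefore suffices to prove the following: if $F$ is rough, then either $F$ is quiet or $I_\psi(H)=O(\lambda\gamma)$.

Let $F$ be rough. Then $F$ is not smooth in any box from (c), and the sheet of $x$ is horizontal there. By Lemmas 1 and 2, $F$ is fully layered in all these boxes.

Write $J(\rho)$ for $J_\psi(H)$ in $B_F(\rho,t)$. Suppose $G$ is threaded in one of these boxes. Take $\Psi$ from Lemma 5 and put $p=\Psi(0,\cdot)$. Then $F-\Psi=H+(G-\Psi)$ is tame, so Lemmas 4 and 5 give
$$F-p\text{ is tame on the axis},\qquad I_\psi(F-p)\approx J(\rho).\tag{4.7}$$

Now apply Lemma 1 to $G$ in $B_F(s(t),t)$.

*Case A: $G$ is smooth, or $|\nu_d|<1/K$.* By Lemma 3, $G$ is threaded. By (4.7) and (4.5), $F$ is quiet.

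*Case B: $G$ is not smooth and $|\nu_d|\ge1/K$.* The sheets of the $G$-thin points have slope $O(K)$. In the boxes of radius $\rho\le\rho_1:=s(t)/K^2$ they therefore have slope $O(1/K)$. By Lemmas 1 and 2, $G$ is either smooth or layered in each of these boxes.

Let $\rho_0$ be the largest of the radii $2^{-i}\rho_1$ such that $G$ is smooth in $B_F(\rho_0,t)$ or $\rho_0\le t$. At the larger radii both functions are layered. Applying Lemma 6(i) $O(\lambda)$ times, and then (4.5), we get
$$J(\rho_0)=J(\rho_1)+O(\lambda\gamma)=O(\lambda\gamma).$$
If $G$ is smooth at radius $\rho_0$, it is not rough, and (4.6) with (4.7) gives $I_\psi(H)\approx J(\rho_0)$. Otherwise $\rho_0\le t$, and by Lemma 1(ii) the box has no $G$-thick point. Then $G$ is fully layered, and Lemma 6(ii) gives the same conclusion.

This proves the claim. Summing over the $O(\lambda)$ scales in (4.4) proves (4.3).

**$4^0$. Few points fail to be regular.** Fix $e$, $\rho$, $t$ and one of the items (b), (c), (d). Consider the corresponding boxes as $x$ varies. They have comparable volumes. We claim that if two of them meet, each lies in a fixed dilate of the other.

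For (b) this holds because $\rho\le t$ and $e$ is uniformly transversal to both bases.

For (c), let $B$ and $B'$ have centres $x$ and $x'$, and use the coordinates of $B$. Move a common point vertically onto the sheet of $x'$. This gives a point of $[-2,2]^d$, about which that sheet contains a disc of radius $\Lambda/4$. The axis of $B$ carries two thin points whose values differ by more than $4\delta$. Their sheets are horizontal up to $O(1/\Lambda)$ by Lemma 1(i), and the sheet of $x'$ must miss one of them. By (X) it is horizontal up to $O(1/\Lambda)$ too. Hence $B'\subset[-C,C]^d$. The argument for (d) is identical.

Let $Q\subset Q'\subset\mathcal D_1$ be cubes such that $Q'$ contains the $C/\Lambda$-neighbourhood of $Q$. Among the irregular boxes of the fixed type with centres in $Q$, choose a maximal disjoint family. Its total volume is at most $K\int_{Q'}w$, and its dilates cover all these centres. For the segments in (a), the same bound on the set of centres follows from Fubini's theorem and Markov's inequality.

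There are $O(\lambda^2)$ types, and $K/U=\lambda^3/\tau$. Therefore (4.3) gives
$$|Q\cap\{|H|>\tau\}|\le C\lambda^2K\,|\mathcal D_1\setminus\mathcal G|+\frac{C\lambda^5}{\tau}\int_{Q'}|H|\,\mathbf 1\{|H|>T\tau\}.\tag{4.8}$$
The coefficient of the last integral does not involve $T$.

**$5^0$. Summation over the levels.** Put $\tau_i=2^{1-i}$ for $0\le i\le i_\varepsilon$, where $\varepsilon/2<\tau_{i_\varepsilon}\le\varepsilon$. Let $Q_i$ be the centred cube of half-side $3/4-i/(4i_\varepsilon)$, and put
$$u_i=|Q_i\cap\{|H|>\tau_i\}|,\qquad A=A_F\vee A_G,\qquad\Gamma=\lambda^3\Lambda^{d+1}.$$
Then $u_0=0$. For $i\ge1$, (4.8) with $Q=Q_i$ and $Q'=Q_{i-1}$ yields
$$u_i\le C\lambda^2K\,|\{\Gamma A\ge\tau_i\}|+C\lambda^5\tau_i^{-1}\sum_{l\le i-\mu}\tau_lu_l.\tag{4.9}$$

Let $r<\infty$ and $\Sigma=\sum_i\tau_i^ru_i$. Multiplying (4.9) by $\tau_i^r$ and summing, we get
$$\Sigma\le C\lambda^2K\Gamma^r\|A\|^r_{r,\mathcal D_1}+C\lambda^5T^{1-r}\Sigma.$$
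Since $T^{r-1}\ge\lambda^6$, the last term is at most $\Sigma/2$. Also $\|H\|^r_{r,\mathcal D_0}\le\varepsilon^r+2^r\Sigma$ and $A\ge\varepsilon$. Hence
$$\|H\|_{r,\mathcal D_0}\le C\lambda^2K\Gamma\,\|A\|_{r,\mathcal D_1}.$$

For $r=\infty$, induction in (4.9) shows that $u_i=0$ whenever $\tau_i>\Gamma\|A\|_{\infty,\mathcal D_1}$. So the same bound holds. Finally, $\lambda^2K\Gamma\le C\lambda^{c-1}$. ∎

### 4.2. Proof of Theorem 1

By a union bound, with probability at least $1-\varepsilon$ we have $\varepsilon|\int_\Pi dW|\le\mathrm{TH}\,|\Pi|^{1/2}$ for all $\Pi\in\mathcal T$. On this event, every $G_i$ close enough to $F$ in $L_1$ is accepted, because $\mathcal T$ is finite. By the choice of the sequence $(G_i)$,
$$\|A_{\widehat F}\|_{r,\mathcal D_1}\le2\|A_F\|_{r,\mathcal D_1},\qquad\Big|\int_\Pi(\widehat F-F)\Big|\le3\,\mathrm{TH}\,|\Pi|^{1/2}\quad(\Pi\in\mathcal T).$$

A parallelepiped in $\mathcal D_1$ of volume at least $\varepsilon^2$ differs from a member of $\mathcal T$ by a set of measure $O(\varepsilon^4)$. So (2.2) holds for $G=\widehat F$ with $C_0=C_0(d)$, and Theorem 2 bounds the loss by $C\lambda^{c-1}\|A_F\|_{r,\mathcal D_1}$.

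The complementary event contributes at most $2\varepsilon\le2\|A_F\|_{r,\mathcal D_1}$ to the risk. For small $\varepsilon$ the constants are absorbed by one factor $\lambda$. ∎

### 4.3. Proofs of Propositions 1 and 2

The estimator $\widehat F_{\theta,\ell,h}(x)$ is unbiased for signals $p(\theta^\top y)$ with $\deg p\le k$. Its kernel has $L_1$ norm $O(1)$ and $L_2$ norm $O((h\ell^{d-1})^{-1/2})$. This gives the first bound of Proposition 1. If $|F-p(\theta^\top\cdot)|\le b$ on $P$, then $\omega_F\le2b$. Also $\Delta_F\le b$, because $P$ contains the ball of radius $h$ about $x$. This gives the second bound. ∎

For Proposition 2, let $F_i=i$ on $\{|x_1|\vee|x_2|<\varepsilon\}$, and let $F_i=\mathbf 1\{|x_1|>|x_2|\}$ elsewhere. Then $F_0=0$ on $\{|x_1|<\varepsilon\}$ and $F_1=1$ on $\{|x_2|<\varepsilon\}$. The choice $\ell=1/8$, $h=\varepsilon$ gives $A_{F_i}(0)\le C_d\sqrt\varepsilon$. On the other hand, $F_1(0)-F_0(0)=1$ and $\|F_1-F_0\|_2^2=2^d\varepsilon^2$. The two-point lower bound [16, Section 2.4] completes the proof. ∎

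### 4.4. Proofs of Theorems 3 and 4

For Theorem 3, put $a=\varepsilon^{2\bar\beta/(2\bar\beta+1)}$. Take $\theta=\theta(x)$, $h=a^{1/\beta}/8$ and $\ell=a^{1/\alpha}/8$ in (2.1). All three terms are $O(a)$, and Theorem 1 applies. ∎

For Theorem 4, let $e_f(u,h)$ be the error of best uniform approximation of $f$ on $[u-h,u+h]$ by polynomials of degree less than $m$. Then
$$\|e_f(\cdot,h)\|_p\le Ch^\beta,\qquad\|e_f(\cdot,h)\|_\infty\le Ch^{\beta-1/p}.\tag{4.10}$$

To see this, partition $\mathbb R$ into intervals of length $t$. By Whitney's theorem, the errors of best $L_p$ approximation on these intervals have $\ell_p$ norm $O(t^\beta)$. Telescope the approximating polynomials along dyadic subintervals. The uniform errors on a partition of mesh $4h$ then have $\ell_p$ norm
$$O\Big(\sum_{j\ge0}(2^{-j}h)^{\beta-1/p}\Big)=O(h^{\beta-1/p}).$$
Every interval of length $2h$ lies in a cell of one of two shifted partitions of this kind. This gives (4.10).

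Take a best approximating polynomial for $f$ on $[g(x)-Ch,g(x)+Ch]$. It is bounded by $2$ there, so its derivative is $O(1/h)$ by Markov's inequality. Compose it with the Taylor polynomial of $g$ at $x$ of degree $m$. The result has degree at most $m(m-1)\le k$, and so
$$\Delta_F(x,h)\le e_f(g(x),Ch)+Ch^m.$$
Moreover, $\omega_F(x,\theta,1/8)=0$ for a suitable $\theta$.

Put $a_0=\varepsilon^{2\beta/(2\beta+1)}$ and $a_1=\varepsilon^{(\beta-1/p)/(\beta-1/p+1/2)}$. For $a_0\le a\le a_1$, choose $h=\varepsilon^2/a^2$ in (2.1). By (4.10) and the density bound on $g$,
$$|\{A_F>Ca\}|\le C(a_0/a)^{(2\beta+1)p},\qquad\|A_F\|_{\infty,\mathcal D_1}\le Ca_1.$$
Consequently
$$\|A_F\|_{r,\mathcal D_1}^r\le Ca_0^r+Ca_0^{(2\beta+1)p}\int_{a_0}^{a_1}a^{r-1-(2\beta+1)p}\,da.$$
Evaluating the integral and applying Theorem 1 proves the result. ∎

## Appendix

**Proof of Lemma 1.** (i) On a vertical segment containing a thick point, $G$ is within $\delta$ of a polynomial of degree at most $k$. On any other vertical segment all good points are thin. This proves the first assertion.

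Otherwise, take two thin points whose values differ by more than $4\delta$. Their sheets are disjoint, and no sheet meets both. Fact (X) gives the second assertion.

(ii) If $\rho\le t$, the ball of a thick point contains $B$, and $G$ would be smooth.

Now let $|\nu_d|\ge1/K$, and suppose the thick points have measure greater than $1/K$. Their projection $Z$ onto the base has measure at least $1/(2K)$. We show that $G$ is smooth, a contradiction.

Since $\Lambda\ge K^3$, the sheet of each thin point contains the graph over the base of an affine function of size $O(K)$. The gradients of these functions differ by $O(K^2/\Lambda)=O(1/K)$.

Consider a vertical segment over $z_0$ that is at least half good and has no thick point. Choose $k+1$ good points on it, separated by a positive constant. Let their sheets be the graphs of $\alpha_0,\dots,\alpha_k$, and let their values be $c_0,\dots,c_k$. Let $\alpha_*$ and $c_*$ belong to any other good point of the segment. Put
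$$\Phi(z)=c_*-\sum_{i=0}^kc_i\prod_{l\ne i}\frac{\alpha_*(z)-\alpha_l(z)}{\alpha_i(z)-\alpha_l(z)},\qquad V(z)=\prod_{i<l}(\alpha_i(z)-\alpha_l(z)).$$
On the base, the Lagrange weights are bounded and $|V|$ lies between two positive constants. Moreover, $V\Phi$ is a polynomial of degree at most $n$.

For $z\in Z$, the function $G(z,\cdot)$ is within $\delta$ of a polynomial $p_z$ of degree at most $k$ on $|q|<\Lambda-1$. All $k+2$ sheets cross this vertical line in that range. Hence $|c_i-p_z(\alpha_i(z))|<2\delta$, and likewise for $c_*$. Interpolation is exact for $p_z$, so $|\Phi(z)|\le C\delta$ on $Z$.

By (4.1), $|\Phi(z_0)|\le CK^n\delta\le\gamma$. Thus, at every good point of the segment, $G$ is within $\gamma$ of the polynomial interpolating it at the $k+1$ chosen points. So $G$ is smooth. ∎

**Proof of Lemma 2.** The sheet of a thin point $y$ contains a graph $q=b_y+\sigma_y^\top z$ over $|z|\le\Lambda/4$, with $|\sigma_y|=O(1/K)$. Put $N=\Lambda/100$. By Zorn's lemma, choose a maximal set $S_0$ of thin points such that
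$$|\sigma_y-\sigma_{y'}|\le|b_y-b_{y'}|/N\qquad(y,y'\in S_0).$$
Put $\sigma(b_y)=\sigma_y$ for $y\in S_0$. Extend $\sigma$ by continuity, linearly across bounded gaps, and as a constant on unbounded gaps. This defines a foliation. Let $v_y$ label the leaf through $y$.

For $y\in S_0$ put $\eta_y=0$; then $v_y=b_y$. For $y\notin S_0$, maximality gives $y^*\in S_0$ with
$$\eta_y:=|\sigma_y-\sigma_{y^*}|>|b_y-b_{y^*}|/N.$$
The sheets of $y$ and $y^*$ then meet. The point $y$ lies at vertical distance at most $(N+\sqrt d)\eta_y$ from the leaf of $y^*$. It follows that $|v_y-b_y|\le4N\eta_y$.

Let $y$ and $y'$ lie on one leaf, with $\eta_{y'}\le\eta_y$. If $\eta_y=0$, their sheets meet on the axis. Otherwise $b_{y'}$ is within $9N\eta_y$ of both $b_y$ and $b_{y^*}$, while $\sigma_{y'}$ differs by at least $\eta_y/2$ from one of $\sigma_y$ and $\sigma_{y^*}$. So the sheet of $y'$ meets the sheet of $y$ or of $y^*$ over some $|z|\le18N<\Lambda/4$. In all cases $|F(y)-F(y')|<4\delta$.

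The argument used only that the points lie in the ball of radius $\sqrt d$, so it applies in rotated coordinates as well. ∎

**Proof of Lemma 3.** Subdivide the base of $B$ dyadically. Each subcube defines a sub-box of height $t$ with its own coordinates. Stop at a sub-box if $G$ is smooth in it, or its vector $\nu$ has $|\nu_d|\ge1/K$, or its radius is at most $t$. This gives a finite partition of $B$.

Where $G$ is smooth, put $a=0$. The exceptional pairs are the points that are not good and the vertical segments that are less than half good. Their total measure is $O(1/K)$, because $B$ is regular.

Consider any other stopped sub-box, in its own coordinates. Its thick points are negligible by Lemma 1(ii). Either it is $B$ itself, or its parent had $|\nu_d|<1/K$. Halving the radius doubles the ratio of the vertical to the horizontal component of a normal. So $|\nu_d|=O(1/K)$ in both cases.

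Put $\omega=\nu'/|\nu'|$ and write $z=(\omega^\top z)\omega+z^\perp$. Apply Lemma 2 with $\omega$ in the role of the vertical direction. It gives leaves
$$\omega^\top z=v+\sigma_1(v)^\top z^\perp+\sigma_2(v)q,$$
on each of which $G$ varies by at most $4\delta$ over the thin points. Let $v(z)$ label the leaf through $(z,0)$, and put $a(z)=\sigma_2(v(z))\,\omega$.

Each thread stays in one leaf. Both the size and the Lipschitz constant of $a$ are $O(1/K)$, which gives property 1 in the sub-box. Property 2 holds with constant $g_z$, except where the thread point is thick, is not good, or lies outside the sub-box.

Returning to the coordinates of $B$ does not increase $|a|$. Summing over the partition completes the proof. ∎

**Proof of Lemma 4.** Let $S$ be the set on which $F$ is layered, and use the leaf coordinates $(z,v)$. By Fubini's theorem and Markov's inequality, all $v\in[-1,1]$ outside a negligible set have two properties. First, $(0,v)\in S$. Second, for at least half of the $z$, the point of leaf $v$ over $z$ lies in $S$ and satisfies $|F-\Psi|\le CU$.

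For such $v$ put
$$X_v(z)=F(0,v)-\Psi\big(z,v+\sigma(v)^\top z\big).$$
The polynomial $VX_v$ has degree at most $n$ and is $O(U)$ on half of the base. By (4.1) it is $O(U)$ on the whole base. In particular $X_v(0)=O(U)$, which is tameness on the axis.

Also $X_v\approx VX_v$, so $\int\chi X_v\approx X_v(0)$. Outside a negligible set of $(z,v)$, the function $[F-\Psi]$ differs from $X_v(z)$ by at most $4\delta$. Multiply by $\varphi(v)$ and integrate. Passing from $v$ to $q$ costs $O(U/K)$, because the integrand is $O(U)$ and $\varphi$ is Lipschitz. ∎

**Proof of Lemma 5.** Call a pair $(z,q)$ *typical* if its thread point lies in the set $S$ on which $F$ is layered, has $|H|\le U$, and satisfies $G\approx g_z(q)$. The other pairs form a negligible set.

Along each thread, the label of the $F$-leaf is a bi-Lipschitz function of $q$, with constants close to one. Choose $v_0,\dots,v_k$ at random, uniformly from $k+1$ fixed separated subintervals of $[-1/2,1/2]$. By Fubini's theorem, there is a choice such that, for all $z$ outside a negligible set, the thread crosses all $k+1$ leaves at typical pairs $(z,q_i)$. Fix this choice.

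Put $\alpha_i(z)=v_i+\sigma(v_i)^\top z$, and let $f_i$ be the value of $F$ at a point of $S$ on leaf $v_i$. Define
$$\Psi(z,q)=\sum_{i=0}^kf_i\prod_{l\ne i}\frac{q-\alpha_l(z)}{\alpha_i(z)-\alpha_l(z)}.$$
This ratio is admissible, with $V=\prod_{i<l}(\alpha_i-\alpha_l)/(v_i-v_l)$.

For a nonexceptional $z$ we have $|g_z(q_i)-f_i|\le2U$ for all $i$. Put $X_z(q)=g_z(q)-\Psi(z+qa(z),q)$. There are two cases.

- If $a(z)=0$, then $X_z$ is a polynomial of degree at most $k$ that is $O(U)$ at $k+1$ separated points. So $X_z=O(U)$ on $[-1,1]$, and $\int\psi X_z=0$.
- If $a(z)\ne0$, then $g_z$ is a constant within $2U$ of every $f_i$. The Lagrange weights are bounded and sum to one, so again $X_z=O(U)$. Hence $X_z\approx VX_z$ along the thread. The right side is a polynomial in $q$ of degree at most $n$, so $\int\psi X_z\approx0$.

Outside a negligible set of pairs, $G-\Psi\approx X_z(q)$ at the thread point. By property 1 of threads, $G-\Psi$ is tame in $B$. Since $\chi(z+qa(z))=\chi(z)+O(1/K)$, integration over $z$ gives $J_\psi(G-\Psi)\approx0$. ∎

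**Proof of Lemma 6.** Write $z=a\omega$, with $a\in\mathbb R$ and $\omega$ uniform on $\mathbb S^{d-2}$. Then $\chi(z)\,dz$ is the average over $\omega$ of $m_1(da)=\chi_0(a)\,da$. The function $\chi_0$ is even, Lipschitz, supported in $[-1,1]$, and has integral one. Let $m_2(da)=2\chi_0(2a)\,da$ in case (i), and let $m_2$ be the unit mass at zero in case (ii).

Let $g(u)$ be the supremum of $G$ over the part of the $G$-leaf $u$ on which $G$ is layered, with $g(u)=0$ if this part is empty. This function is Lebesgue measurable, because continuous images of Borel sets are.

For fixed $\omega$, the two foliations cut the plane of $(a,q)$ in lines $q=v+a\sigma(v)$ and $q=u+a\tilde\sigma(u)$. Let $u(a,v)$ label the $G$-leaf through the point over $a$ of the $F$-leaf $v$, and put $u_i=u(a_i,v)$.

Take the difference of the values of $H$ at two points of one $F$-leaf. The contribution of $F$ cancels up to $4\delta$. The exceptional configurations have total weight $O(1/K)$, since $\chi$ is bounded. So, up to $O(\gamma)$, the difference to be estimated is the average over $\omega$ of
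$$\iiint\varphi(v)\,\big[g(u_2)-g(u_1)\big]\,m_1(da_1)\,m_2(da_2)\,dv.\tag{A.1}$$
The bracket denotes truncation. It is $O(U)$ and antisymmetric in $(u_1,u_2)$. We show that its weight is almost symmetric.

Put $\xi=\sigma-\tilde\sigma$. Its size and its Lipschitz constant are $O(1/K)$. The identity $u-v=a(\sigma(v)-\tilde\sigma(u))$ gives, for $|a|\le2$,
$$u-v=a\,\xi(v)\big(1+O(1/K)\big),\qquad\xi(u)=\xi(v)\big(1+O(1/K)\big),$$
and, almost everywhere,
$$\partial_vu=1+O(1/K),\qquad\partial_au=\xi(v)\big(1+O(1/K)\big).$$

If $\xi(v)=0$, then $u_1=u_2$ and there is no contribution. Elsewhere, fix $a_2$, change variables from $(v,a_1)$ to $(u_2,u_1)$, and then integrate over $a_2$. We have $a_1=a_2+(u_1-u_2)/\xi(u_2)+O(1/K)$. Hence, up to an error $O(1/K)$ in $L_1(du_1\,du_2)$, the weight in (A.1) becomes
$$\Omega(u_1,u_2)=\frac{\varphi(u_2)}{|\xi(u_2)|}\,\kappa\Big(\frac{u_1-u_2}{\xi(u_2)}\Big),\qquad\kappa(b)=\int\chi_0(a+b)\,m_2(da).$$

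The function $\kappa$ is even, Lipschitz and supported in $[-2,2]$. Wherever $\Omega(u_1,u_2)$ or $\Omega(u_2,u_1)$ is nonzero, we therefore have $|u_1-u_2|\le3|\xi(u_2)|$. There also $\xi(u_1)=\xi(u_2)(1+O(1/K))$ and $\varphi(u_1)-\varphi(u_2)=O(1/K)$. It follows that
$$\iint|\Omega(u_1,u_2)-\Omega(u_2,u_1)|\,du_1\,du_2=O(1/K).$$
By antisymmetry of the bracket, (A.1) is $O(U/K)=O(\gamma)$. ∎
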